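# EXCHANGEABLE WINDOWS PROTECT CONFORMAL COVERAGE UP TO SPAN $n^{3/2}$: A SHARP HORIZON FOR BLOCK-CONFORMAL RANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every $n$ consecutive scores of a stationary process are exchangeable, how long a calibration stretch is safe? The usual rank argument stops at $B=n-1$ calibration scores. We show that coverage persists to order $n^{3/2}$ and no further. For $B$ block maxima of length $L$ spaced $H\le n$ apart, the governing quantity is $\theta=BH\sqrt L/n^{3/2}$. Excess miscoverage is at most $C(\theta+\sqrt{H/n})$, with no mixing assumption. When $\theta$ is large, two geometrically $\beta$-mixing processes share one exchangeable $n$-window law while their miss probabilities are arbitrarily close to one and to zero. For consecutive scores, a fixed nominal level, large $n$ and $B\ge n+3n^{2/3}$, the worst-case excess has exact order $\min\{1,\,B^{-2/3}+(B/n^{3/2})^{3/2}\}$. Thus window exchangeability guarantees asymptotic validity if and only if the windows are much longer than $B^{2/3}$.

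## 1 INTRODUCTION

Split conformal prediction compares a test score with an order statistic of $B$ calibration scores. Its guarantee assumes that all $B+1$ scores are exchangeable (Vovk et al., 2005). In a time series this symmetry may be credible, or testable from many short records, only over much shorter stretches.

**Two witnesses and the question between them.** Anonymous (2026) gives two finite-window obstructions. A de Bruijn process has exactly i.i.d. $n$-windows and maximal dependence between distant blocks. This makes a *bound* on miscoverage large, but need not make miscoverage large. A pair of ascending and descending cycles does move the miss probability, but only by $1/(B+1)$, with the window equal to the calibration set. We ask what lies between these examples. When the window law is perfectly symmetric, how far beyond the window does it control the miss probability itself?

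**Our contribution: a speed limit that is attained.** The two halves of an exchangeable window have empirical distributions within about $n^{-1/2}$ of each other. The local score distribution therefore moves at speed at most about $n^{-3/2}$. Each step of this motion is symmetric, so one might expect diffusion and a horizon of $n^2$. In fact exact exchangeability can hide a steady drift in one direction, at the maximal order of speed.

- **P1. Validity beyond the window** (Theorem 2.2). Miscoverage is at most nominal, asymptotically, when $H\ll n$ and the calibration span is $o(n^{3/2}/\sqrt L)$.
- **P2. Complete failure beyond the horizon** (Theorem 2.4). For much longer spans, one exchangeable window law is compatible with almost certain coverage and with almost certain failure.
- **P3. The exact rate** (Theorem 2.6). For consecutive scores, upper and lower bounds match with no logarithmic factor.

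Table 1: Worst-case excess miscoverage for consecutive scores at a fixed nominal level.

| Calibration size | Worst-case excess | Evidence |
|---|---|---|
| $B<n$ | $0$ | Classical rank argument |
| $n+3n^{2/3}\le B\le n^{27/26}$ | order $B^{-2/3}$ | Appendices A.1, A.3 |
| $n^{27/26}\le B\le n^{3/2}$ | order $(B/n^{3/2})^{3/2}$ | Appendices A.1, A.2 |
| $B\gg n^{3/2}$ | miss probability tends to $1$ | Theorem 2.4 |

**Related work.** Section 2.5 compares the nearest coverage theorems. The block geometry, the pairing of ascent with descent, and the honest-release formulation come from Anonymous (2026). We also use Serfling's (1974) martingale, a quantile expansion in the style of Bahadur (1966), and entropy-based chaining (Russo & Zou, 2016; Asadi et al., 2018). That finitely many covariances are compatible with hidden sinusoids is classical (see Pisarenko, 1973).

**What is not claimed.** Window exchangeability is a premise about a law, and one observed window does not verify it. All guarantees are marginal.

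## 2 THE COVERAGE HORIZON

### 2.1 SETUP AND ASSUMPTIONS

Let $\mathcal E_n$ be the class of strictly stationary real processes $(S_t)_{t\in\mathbb Z}$ for which $O_n=(S_1,\dots,S_n)$ is exchangeable. Fix a block length $L\ge1$ and a gap $h\ge1$, and put
$$H=L+h-1,\qquad A_b=\max\{S_t:(b-1)H<t\le(b-1)H+L\}.$$
For $1\le k\le B$, let $A_{(k)}$ be the $k$th smallest of $A_1,\dots,A_B$. Define
$$\mu(P)=P\{A_{B+1}>A_{(k)}\},\qquad \alpha_B=\frac{B+1-k}{B+1},$$
$$\Gamma=\sup_{P\in\mathcal E_n}\mu(P)-\alpha_B,\qquad \theta=\frac{BH\sqrt L}{n^{3/2}}.$$
Call $k$ *$\kappa$-central* if $\kappa B\le k\le(1-\kappa)B$, where $0<\kappa<1/2$. Constants $C,c>0$ are absolute, and $c_\kappa>0$ depends only on $\kappa$.

In upper bounds we break ties using independent uniform labels. This preserves stationarity and exchangeability and can only increase $\mu$. For an index set $I$, write $N_I(x)=\#\{i\in I:A_i\le x\}$ and $F_I=N_I/|I|$. The norm $\|\cdot\|_\infty$ is the supremum over $x$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

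### 2.2 VALIDITY BELOW THE HORIZON

**Lemma 2.1** (Permutation bridge). *Let $(A_i)_{i\in J}$ be exchangeable and distinct, with $|J|=N$. For deterministic $I\subseteq J$ put $D_I=N_I-|I|F_J$.*

*(a) If $I_1\subset\dots\subset I_\ell$ and $|I_r|=r$, then $\big\|\max_r\|D_{I_r}\|_\infty\big\|_2\le C\sqrt\ell$.*

*(b) For each $I$ and $p\in[0,1]$ there is a mean-zero variable $\xi$ such that every random $d\ge0$, however dependent on the data, satisfies*
$$\mathbb E\sup_{x:\,|F_J(x)-p|\le d}|D_I(x)-\xi|\le C\sqrt{N\|d\|_2+1}.$$

*Proof.* Assume $N\ge2$. Arrange $N$ vectors with sum zero in uniformly random order, and let $M_r$ be the partial sums. Then $M_r/(N-r)$ is a martingale. In any norm, Doob's inequality gives
$$\mathbb E\max_{r\le\ell}\|M_r\|^2\le16\,\mathbb E\|M_\ell\|^2\qquad(\ell\le N/2).\tag{1}$$
Every run of consecutive steps has the law of an initial run, and splits into at most three runs of length at most $N/2$.

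First order $J$ by value and use the scalars $\mathbf 1\{i\in I\}-|I|/N$. Then $D_I(x)=M_{NF_J(x)}$ and $\mathbb EM_r^2\le r|I|/N$. By (1), the oscillation of $M$ over any fixed run of $u$ steps has $L^2$ norm at most $C\sqrt{u|I|/N}$. In particular, $\big\|\|D_I\|_\infty\big\|_2\le C\sqrt{|I|}$. Part (a) follows by applying (1) in the supremum norm to the functions $\mathbf 1\{A_i\le\cdot\}-F_J$, viewed as vectors indexed by rank.

For (b), return to the scalar bridge. Put $r_0=\lfloor Np\rfloor$, $\xi=M_{r_0}$ and $\Omega(u)=\max_{|r-r_0|\le u}|M_r-\xi|$. With $u=Nd+1$ and $u_0=\|u\|_2$, the supremum in (b) is at most
$$\Omega(u)\le(1+u/u_0)\sum_{j\ge0}2^{1-j}\,\Omega(2^ju_0).$$
The sum has $L^2$ norm at most $C\sqrt{u_0}$. Apply Cauchy–Schwarz. □

**Theorem 2.2** (Coverage beyond the window). *For all $n,B,L,h,k$,*
$$\Gamma\le C\big(\theta+\sqrt{H/n}\big).$$
*If $O_n$ is i.i.d., then $\mu(P)\le\alpha_B+C\sqrt{H/n}$ for every $B$.*

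*Proof.* Let $m=\lfloor n/(2H)\rfloor$. The claim is trivial if $m=0$. If $B<m$, all $B+1$ maxima are exchangeable. So assume $B\ge m\ge1$.

Cut time into epochs of length $mH$. Epoch $j$ contains the blocks indexed by $W_j=\{jm+1,\dots,(j+1)m\}$. Place $g=\lfloor H/L\rfloor$ disjoint length-$L$ blocks in each period of length $H$, the first being the original block. Let $F_j$ be the empirical distribution function of all $gm\asymp n/L$ maxima in epoch $j$. Set
$$e_j=\max_{\text{intervals }I\subseteq W_j}\big\|N_I-|I|F_j\big\|_\infty .$$
Two adjacent epochs fit in one $n$-window, so their $2gm$ maxima are exchangeable. Lemma 2.1(a) yields
$$\big\|\|F_j-F_{j-1}\|_\infty\big\|_2\le C\sqrt{L/n},\qquad\|e_j\|_2\le C\sqrt m.\tag{2}$$

Let $M=\lceil B/m\rceil$, so that $M+1\le3B/m$. For $b\in W_0$, let $q_b$ be the $k$th smallest of $A_{b-B},\dots,A_{b-1}$. Splitting these indices by epoch gives
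$$k\le BF_0(q_b)+\sum_{j=-M}^0\big(e_j+m\|F_j-F_0\|_\infty\big).$$
This holds in particular at $q=\min_{b\in W_0}q_b$. At least $N_{W_0}(q)\ge mF_0(q)-e_0$ indices $b\in W_0$ satisfy $A_b\le q_b$. By stationarity,
$$1-\mu(P)\ge\frac kB-\frac C{\sqrt m}-3\max_{-M\le j\le0}\mathbb E\|F_j-F_0\|_\infty .$$
By (2), the maximum is at most $CM\sqrt{L/n}\le C\theta$. Also $k/B\ge1-\alpha_B$ and $m\asymp n/H$.

For i.i.d. windows, the Dvoretzky–Kiefer–Wolfowitz (1956) inequality puts every $F_j$ within expected supremum distance $C/\sqrt{gm}$ of one deterministic function. The maximum is then at most $C\sqrt{L/n}\le C\sqrt{H/n}$. □

So the de Bruijn witness cannot appreciably undercover when $H\ll n$. Some condition on $H/n$ is necessary. Starting from $n$ independent uniforms, the recursion $S_{t+n}=S_t+a \bmod 1$ is stationary with i.i.d. $n$-windows. At $L=1$, $H=n$ and small $a>0$, it has $\mu\ge1-Ba$.

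### 2.3 NO FREE LUNCH ABOVE THE HORIZON

We hide a slow signal by adding noise whose correlations cancel its asymmetry inside every window.

**Capped marks.** For $\delta\in(0,1]$, condition $\mathrm{Bernoulli}(\delta)^{\otimes n}$ on having at most $2n\delta$ ones. The resulting law is exchangeable. By Markov's inequality, it gives each event at most twice its product probability. It is the $n$-window law of a stationary chain $(\epsilon_t)$ of order $n-1$: the next mark is Bernoulli$(\delta)$ unless a one would violate the cap, in which case it is zero. The chain is finite, irreducible and aperiodic on its support.

**Lemma 2.3** (Exact masking). *Let $X$ be a centered stationary Gaussian process, real or circularly symmetric complex, independent of the marks. Suppose $r(j)=\mathbb EX_{t+j}\overline{X_t}$ satisfies $|1-r(j)|\le\nu^2j^2/2$ for all $j$. Let $a_t=a(\epsilon_t)\ge0$ satisfy*
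$$\nu^2n^2\sum_{t\in W}a_t^2\le\tfrac12\quad\text{for every $n$-window }W.\tag{3}$$
*Put $R_{st}=a_sa_t\{1-r(s-t)\}\mathbf 1\{|s-t|<n\}$. Then the matrix $(|R_{st}|)$ has operator norm at most $1/2$.*

*Given $(\epsilon,X)$, let $Z$ be centered Gaussian of the same type as $X$, with covariance $I+R$. Set $Y_t=a_tX_t+Z_t$. Then $(\epsilon_t,Y_t)$ is stationary, and its $n$-window law is exchangeable and does not depend on the choice of $X$.*

*Proof.* Use $2a_sa_t|x_s||x_t|\le a_s^2|x_t|^2+a_t^2|x_s|^2$, and cover $\{s:|s-t|<n\}$ by two windows. For finitely supported $x$,
$$\sum_{s,t}|R_{st}||x_s||x_t|\le\frac{\nu^2n^2}2\sum_t|x_t|^2\sum_{|s-t|<n}a_s^2\le\frac12\sum_t|x_t|^2 .$$
Hence the Hermitian matrix $I+R$ is a covariance. The construction commutes with shifts. Given the marks, a window of $Y$ is centered Gaussian with covariance $\mathbf 1\{s=t\}+a_sa_t$. This expression does not involve $r$, and it is equivariant under permutations of the window. □

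**Theorem 2.4** (One exchangeable window law, opposite extremes). *For $\kappa,\eta\in(0,1/2)$ there is $\theta_0$ with the following property. If $H\le n$ and $\theta\ge\theta_0$, there are bounded, geometrically $\beta$-mixing processes $P_+,P_-\in\mathcal E_n$ with the same law of $O_n$ such that, for every $\kappa$-central $k$,*
$$\mu(P_+)\ge1-\eta,\qquad\mu(P_-)\le\eta .$$

*Proof.* **Construction.** Put $\phi=\eta\kappa/10$, $\lambda=\log(2/\phi)$, $\delta=\min\{1,\lambda/L\}$ and $\omega=\pm\phi/(BH)$. Let $G_1,G_2$ be independent standard complex normals. For a small $\gamma>0$ chosen below, set
$$X_t=\sqrt{1-\gamma}\,G_1e^{i\omega t}+\sqrt\gamma\,G_2e^{-i\omega t(1-\gamma)/\gamma},\qquad a_t=\epsilon_t/\sqrt\gamma .$$
The spectral measure of $X$ has mean zero and second moment at most $\omega^2/\gamma$. We may therefore take $\nu^2=\omega^2/\gamma$. The left side of (3) is at most $2\lambda\phi^2/(\gamma\theta)^2$, which is at most $1/4$ once $\theta_0$ is large.

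Let $P_\pm$ be the law of $S_t=\epsilon_t\arg Y_t$, with $\arg\in[0,2\pi)$. Lemma 2.3 gives a common exchangeable window law.

**Good blocks.** Given the marks, at a marked time $\sqrt\gamma\,Y_t$ equals $\sqrt{1-\gamma}\,G_1e^{i\omega t}$ plus independent Gaussian noise of variance $2\gamma$. Choose $\gamma=\gamma(\kappa,\eta)$ so small that the angle between $Y_t$ and $G_1e^{i\omega t}$ exceeds $\kappa\phi/7$ with probability at most $\phi/(2\lambda)$.

Call a block *good* if it contains a mark and all its marked times have angular error at most $\kappa\phi/7$. A block has no mark with probability at most $2e^{-\lambda}=\phi$, and its expected number of marks is at most $2\lambda$. It is therefore bad with probability at most $2\phi$.

Outside an event of probability at most $2\phi+6\phi/\kappa+\phi<\eta$, all of the following hold:

- The test block is good.
- Fewer than $\kappa B/3$ calibration blocks are bad.
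- $\arg G_1\in[3\phi,2\pi-3\phi]$.

**Ranks.** Since $|\omega t|\le2\phi$ on all $B+1$ blocks, no angle in a good block wraps around. If $B-b\ge\kappa B/3$, the rotation from any time of block $b$ to any test time is at least $\kappa\phi/3>2\kappa\phi/7$ in magnitude. For each such good block, $A_b<A_{B+1}$ under $P_+$ and $A_b>A_{B+1}$ under $P_-$.

Take $\theta_0\ge3/\kappa$. Since $B\ge\theta$, fewer than $2\kappa B/3+1\le\kappa B$ calibration blocks are exceptions. Hence every $\kappa$-central rank misses under $P_+$ and covers under $P_-$.

**Mixing.** Replace $r(j)$ by $r(j)\chi(j/T)$, where $\chi$ is smooth, even, positive definite and compactly supported, with $\chi(0)=1$. This increases $\nu^2$ by $O(T^{-2})$, so (3) holds for large $T$ and the window law is unchanged. As $T\to\infty$, the conditional covariance of $Y$ on the $B+1$ blocks converges to its former nonsingular value. The laws converge in total variation, so the strict bounds on $\mu$ persist.

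Given the marks, the past and a sufficiently distant future of $Y$ are now independent, and each has a law depending only on its own marks. At large lags the $\beta$-mixing coefficients are therefore at most those of the mark chain, which decay geometrically. □

**Corollary 2.5** (Honest release). *In this setting, let $U$ be computed from $O_n$, its exact law and independent randomness. Suppose $P\{U\ge\mu(P)\}\ge1-\rho$ for every ergodic $P\in\mathcal E_n$. Then $P_-\{U\ge1-\eta\}\ge1-\rho$, although $\mu(P_-)\le\eta$.*

*Proof.* The variable $U$ has the same law under $P_+$ and $P_-$. □

For $L=1$ every time is marked. The common window law is then also that of the infinitely exchangeable sequence $\arg(G_1/\sqrt\gamma+Z'_t)$, with $Z'$ complex white noise. That sequence has exactly nominal coverage.

### 2.4 THE EXACT RATE

**Theorem 2.6** (Sharp worst-case excess). *Let $L=h=1$, let $k$ be $\kappa$-central, and suppose $n\ge n_0(\kappa)$ and $B\ge n+3n^{2/3}$. Then*
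$$c_\kappa\min\{1,\,B^{-2/3}+\theta^{3/2}\}\le\Gamma\le C\min\{1,\,B^{-2/3}+\theta^{3/2}\}.$$

The proof is in Appendix A. Although the local distribution can drift by $\theta$, the first-order effect on coverage has mean zero. What survives is the variation of the drift across a band of mass $\theta$ around the quantile, which gives $\theta^{3/2}$. The term $B^{-2/3}$ comes from dependence between scores leaving the calibration set and scores entering it.

**Corollary 2.7.** *For $L=h=1$, $\kappa$-central ranks and $B\to\infty$, we have $\Gamma\to0$ if and only if $n/B^{2/3}\to\infty$.*

*Proof.* Sufficiency is Theorem 2.2, since continuous i.i.d. scores give $\Gamma\ge0$. Otherwise $\theta$ is bounded below along a subsequence. Apply Theorem 2.6 where $n\to\infty$, and Theorem 2.4 where $n$ stays bounded. □

### 2.5 NEAREST THEOREMS, AND WHAT THEY DO NOT IMPLY

Take $L=h=1$ and $B\ge n$ for these comparisons.

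- **Block discrepancy** (Anonymous, 2026). Their Theorem A.4 bounds the excess by the total variation distance between the joint law of the $B+1$ scores and the product of its marginals. *Not implied:* repeating $n$ independent uniforms periodically gives a member of $\mathcal E_n$ for which this distance is one. Their Theorem 2.7 concerns $n=B$ and gives separation $1/(B+1)$.
- **Mixing and functional dependence.** Barber & Pananjady (2026), sharpening Oliveira et al. (2024), bound the excess by $\min_\tau\{\tau/(B+1)+2\beta(\tau)\}$ through a switch coefficient. Zhai et al. (2026) use summable functional dependence instead. Halkiewicz (2026) uses weak dependence and a declared drift bound. *Not implied:* the $n$-window law does not determine these inputs. Deleting the oldest scores, in the spirit of Barber and Pananjady, gives $\Gamma\le(B+1-n)/n$, which vanishes only for $B=(1+o(1))n$.
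- **Local exchangeability** (Campbell et al., 2023). That notion bounds the change in the joint law of arbitrary finite sets of observations when nearby ones are swapped. *Not implied:* $\mathcal E_n$ imposes symmetry only on the marginal law of one window.

## 3 LIMITATIONS AND CONCLUSION

Constants are not optimized. We do not determine the exact rate for general $(L,h)$, for extreme ranks, or for $n\le B<n+3n^{2/3}$. The mixing constants in Theorem 2.4 depend on the geometry, and the appendix witnesses are claimed only to be stationary.

For block spacing $H\ll n$, an i.i.d. window law protects every calibration span. An exchangeable window law protects spans up to order $n^{3/2}/\sqrt L$, and beyond that it may say nothing about coverage.

## APPENDIX

## A PROOF OF THEOREM 2.6

Throughout, $L=h=1$, $p=k/B$ and $\theta=B/n^{3/2}\ge n^{-1/2}$. Let $q_t$ be the $k$th smallest score on $\mathcal C_t=\{t-B,\dots,t-1\}$.

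### A.1 Upper Bound

We may assume $n\le B\le n^{3/2}$. Let $m$ be the largest power of two not exceeding $n/2$. Define $W_j,F_j,e_j,M$ as in Theorem 2.2 using this $m$; the bounds (2) still hold. Below, $t\in W_0$ and $-M\le j\le0$.

**Step 1: the first-order drift cancels.** Put
$$d=\sum_{j=1-M}^0\|F_j-F_{j-1}\|_\infty+\frac1B\sum_{j=-M}^0e_j .$$
Splitting $N_{\mathcal C_t}(q_t)=k$ by epoch gives $|F_j(q_t)-p|\le d$ for all $j,t$. By (2), $\|d\|_2\le C\theta$.

Apply Lemma 2.1(b) with $J=W_{j-1}\cup W_j$ and $I=W_j$, so that $D_I=\frac m2(F_j-F_{j-1})$. Telescoping gives mean-zero variables $\xi_j$, not depending on $t$, with
$$\mathbb E\max_t|F_0(q_t)-F_j(q_t)-\xi_j|\le CM\sqrt{\theta/m}\le C\theta^{3/2}.\tag{4}$$
The same lemma with $J=W_j$ and $I=\mathcal C_t\cap W_j$ gives
$$\big|\mathbb E[N_I(q_t)-|I|F_j(q_t)]\big|\le C\sqrt{m\theta}.$$
Sum over $j$, divide by $B$ and use (4) to obtain
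$$|\mathbb EF_0(q_t)-p|\le C\theta^{3/2}.\tag{5}$$
It remains to control the dependence between $q_t$ and the rank of $S_t$ within $W_0$.

**Step 2: a slowly moving lower threshold.** Let $Q$ be the union of the $\lfloor B/m\rfloor-1$ epochs immediately before $W_0$. Then $|Q|\ge B/3$, and $Q\subseteq\mathcal C_t$ for every $t$. Averaging (4) over these epochs gives variables $\xi$ and $r\ge0$ such that $\mathbb Er\le C\theta^{3/2}$ and $|F_0(q_t)-F_Q(q_t)-\xi|\le r$ for all $t$. Thus $v_t=F_Q(q_t)+\xi-r$ satisfies
$$F_0(q_t)-2r\le v_t\le F_0(q_t).$$

For $s<t$, use $Q\subseteq\mathcal C_s$ and $N_{\mathcal C_s}(q_s)=N_{\mathcal C_t}(q_t)$:
$$|N_Q(q_t)-N_Q(q_s)|\le|N_{\mathcal C_s}(q_t)-N_{\mathcal C_t}(q_t)|\le\|N_{[s,t-1]}-N_{[s-B,t-1-B]}\|_\infty .$$
Each interval on the right meets at most two epochs, and $\|F_i-F_j\|_\infty\le d$. By Lemma 2.1(a), the expected oscillation of $v$ on any interval of length at most $2\ell$ is at most $Cw_\ell$, where
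$$w_\ell=(\sqrt\ell+\ell\theta)/B .$$

**Step 3: passage to independent uniforms.** Let $V_{(1)}<\dots<V_{(m)}$ be uniform order statistics independent of the scores, with $V_{(0)}=0$. If $S_t$ has rank $i$ in $W_0$, put $V_t=V_{(i)}$. By exchangeability, $V_1,\dots,V_m$ are i.i.d. uniform.

Put $u_t=V_{(\max\{0,\lfloor mv_t\rfloor\})}$. Then $V_t\le u_t$ implies $S_t\le q_t$. Since $V_{(i)}$ has mean $i/(m+1)$ and variance at most $1/m$, Steps 1 and 2 give
$$\mathbb Eu_t\ge p-C\theta^{3/2},\qquad\mathbb E|u_t-p|\le C\theta.\tag{6}$$

Let $\ell_0$ be the largest power of two not exceeding $\min\{m,B^{2/3}\}$, so that $\ell_0\asymp B^{2/3}$. For $\ell\ge\ell_0$ we have $w_\ell\ge c/n$. Expected oscillations of $u$ exceed those of $v$ by at most $1/m$, so they too are at most $Cw_\ell$ on intervals of length at most $2\ell$.

**Step 4: chaining.** For $a\in[0,1]^m$ put $\Xi(a)=\sum_t(\mathbf 1\{V_t\le a_t\}-a_t)$. For deterministic $a,b$ and $|\lambda|\le1$, the Bernoulli moment generating function gives
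$$\mathbb E\exp\{\lambda(\Xi(a)-\Xi(b))-\lambda^2|a-b|_1\}\le1 .$$
Now let $(a,b)$ be a finitely valued random pair with mass function $\pi$ and Shannon entropy $\mathrm{Ent}$. Summing over its possible values shows that
$$\mathbb E\big[\pi(a,b)\exp\{\lambda(\Xi(a)-\Xi(b))-\lambda^2|a-b|_1\}\big]\le1.$$
Jensen's inequality and optimization over $\lambda$ yield
$$|\mathbb E[\Xi(a)-\Xi(b)]|\le2\sqrt{\mathrm{Ent}\cdot\mathbb E|a-b|_1}+2\,\mathrm{Ent}.\tag{7}$$

For $\ell=\ell_0,2\ell_0,\dots,m$, partition $W_0$ into intervals $I$ of length $\ell$. On $I$, set $u^\ell_t=w_\ell\lfloor\min_Iu/w_\ell\rfloor$. Then $0\le u_t^\ell\le u_t$ and $\mathbb E(u_t-u_t^\ell)\le Cw_\ell$.

The first integer in this encoding takes at most $Cn$ values. Each successive difference has mean absolute value at most $C$, and hence bounded entropy. So $u^\ell$ has entropy at most $C(m/\ell+\log n)$. Using (7) and $w_\ell\le Cn^{-1/2}$,
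$$\frac1m\big|\mathbb E[\Xi(u^\ell)-\Xi(u^{2\ell})]\big|\le C\big(\ell^{-1/4}B^{-1/2}+\ell^{-1}+n^{-3/4}\sqrt{\log n}\big).$$
Comparing $u^m$ with the constant path $p$, and using (6) and (7), gives
$$\frac1m|\mathbb E\Xi(u^m)|\le C\sqrt{\theta\log n/n}\le C(\theta^{3/2}+n^{-3/4}\log n).$$
Summing over scales,
$$\frac1m|\mathbb E\Xi(u^{\ell_0})|\le C\big(B^{-2/3}+\theta^{3/2}+n^{-3/4}\log^{3/2}n\big).$$
The logarithmic term is absorbed because $B^{-2/3}+\theta^{3/2}\ge n^{-9/13}$. Finally, stationarity and (6) give
$$1-\mu\ge\frac1m\sum_t\Pr\{V_t\le u_t^{\ell_0}\}\ge p-C\big(B^{-2/3}+\theta^{3/2}+w_{\ell_0}\big).$$
Since $w_{\ell_0}\le B^{-2/3}+\theta B^{-1/3}\le2B^{-2/3}+\theta^{3/2}$ and $p\ge1-\alpha_B$, the upper bound follows. □

### A.2 The Drift Witness

**Proposition A.1.** *There is $\delta_0(\kappa)>0$ such that $\Gamma\ge c_\kappa\delta^{3/2}$ whenever $\delta\le\min\{\delta_0,\theta/8\}$ and $\delta\sqrt n\ge1/\delta_0$.*

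*Proof.* Limits below are taken as $\delta\to0$ and $\delta\sqrt n\to\infty$, uniformly in the other parameters for fixed $\kappa$. Note that $1/B\le1/n=o(\delta^2)$. Write $\Phi,\varphi$ for the standard normal distribution function and density.

We use Gebelein's (1941) inequality: square-integrable functions of two jointly normal variables have absolute correlation at most that of the variables themselves.

**Construction.** Take marks with parameter $\delta$, independent real standard normals $G_1,G_2$, and
$$X_t=G_1\cos(\pi t/B)+G_2\sin(\pi t/B),\qquad a(0)=\delta,\quad a(1)=\sqrt\delta .$$
Here $\nu=\pi/B$ and $\sum_Wa_t^2\le3n\delta^2$. Condition (3) holds because $3\pi^2/64<1/2$. Let $Y$ be given by Lemma 2.3.

Cut $[0,1]$ at $p$, $p+\delta/2$ and $p+\delta$ into intervals $I_1,\dots,I_4$, with uniform distribution functions $U_1,\dots,U_4$. Put $p'=p/(1-\delta)$ and $z=\sqrt{1+\delta^2}\,\Phi^{-1}(p')$.

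- An unmarked time selects $I_1$ if $Y_t\le z$, and $I_4$ otherwise.
- A marked time selects $I_2$ if $Y_t>0$, and $I_3$ otherwise.

Draw $S_t$ uniformly from the selected interval, using fresh randomness. This process is in $\mathcal E_n$. Given $(\epsilon,Y)$, the distribution function of $S_t$ on $[0,1]$ is $K_t(x)=x+\sum_{i=1}^3\zeta_t^iT_i(x)$, where
$$\begin{aligned}
\zeta_t^1&=(1-\epsilon_t)(\mathbf 1\{Y_t\le z\}-p'), & T_1&=U_1-U_4,\\
\zeta_t^2&=\epsilon_t(\mathbf 1\{Y_t>0\}-\tfrac12), & T_2&=U_2-U_3,\\
\zeta_t^3&=\epsilon_t-\delta, & T_3&=\tfrac12(U_2+U_3)-p'U_1-(1-p')U_4 .
\end{aligned}$$
We have $|T_i|\le1$ and $\mathbb E\zeta_t^1=0$. The function $T_1$ is $O(1)$-Lipschitz, with $T_1(p)=1$. Also $T_2(x)=\Lambda((x-p)/\delta)$, where $\Lambda(y)=(1-|2y-1|)_+$.

Let bars denote averages over times $1,\dots,B$. Write $*=B+1$ and $q=q_*$. Given $(\epsilon,Y)$, the threshold $q$ is the $j$th smallest of the $N$ calibration scores in a known interval, for known $j$ and $N$. Therefore
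$$B\bar K(q)\overset d=k-j+N\cdot\mathrm{Beta}(j,N+1-j).$$
This gives $|\mathbb E\bar K(q)-p|\le1/B$ and $\|\bar K(q)-p\|_2=O(B^{-1/2})$. Since $1-\mu=\mathbb EK_*(q)$,
$$1-\mu-p=\sum_{i=1}^3\mathbb E[(\zeta_*^i-\bar\zeta^i)T_i(q)]+O(1/B).\tag{8}$$

**Marks.** At a given time, the cap binds with probability at most $2\Pr\{\mathrm{Bin}(n,\delta)>2n\delta-1\}\le2e^{-c/\delta}$. Hence
$$\big\|\mathbb E[\epsilon_t\mid\epsilon_s,\,s<t]-\delta\big\|_2=O(\delta^2).\tag{9}$$
For deterministic $|x_t|\le1$, orthogonality of martingale differences now gives
$$\Big\|\frac1B\sum_{t=1}^B(\epsilon_t-\delta)x_t\Big\|_2=O\big(\sqrt{\delta/B}+\delta^2\big)=o(\delta^{3/2}).\tag{10}$$

**Calibration averages.** Put $G^2=G_1^2+G_2^2\ge\max_tX_t^2$. Taylor expansion gives
$$\begin{aligned}
\mathbb E[\zeta_t^1\mid\epsilon,X]&=(1-\epsilon_t)\{-\delta\varphi(z)X_t+O(\delta^2(1+G^2))\},\\
\mathbb E[\zeta_t^2\mid\epsilon,X]&=\epsilon_t\{\sqrt\delta\,\varphi(0)X_t+O(\delta G^2)\}.
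\end{aligned}\tag{11}$$
By Gebelein's inequality and the norm bound in Lemma 2.3, the conditional variances of $\bar\zeta^1$ and $\bar\zeta^2$ are at most $2/B$ and $2\bar\epsilon/B$. Together with (10), this gives the $L^2$ expansions
$$\bar\zeta^1=-\delta\varphi(z)\bar X+o(\delta),\qquad\bar\zeta^2=\delta^{3/2}\varphi(0)\bar X+o(\delta^{3/2}),\qquad\bar\zeta^3=o(\delta^{3/2}).\tag{12}$$

The identity $q=\bar K(q)-\sum_i\bar\zeta^iT_i(q)$ first gives $\|q-p\|_2=O(\delta)$, and hence $\|T_1(q)-1\|_2=O(\delta)$. Substituting back gives $(q-p)/\delta=\varphi(z)\bar X+o(1)$ in $L^1$. As $\Lambda$ is bounded and Lipschitz,
$$T_2(q)=\Lambda(\varphi(z)\bar X)+o(1)\quad\text{in }L^2.\tag{13}$$

**The test score.** Let $\mathcal H=\sigma(\epsilon,X,Z_1,\dots,Z_B,S_1,\dots,S_B)$. Given the marks, the covariance of $(Z_1,\dots,Z_B)$ is at least $I/2$. By (3), the regression of $Z_*$ on this vector has variance
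$$v\le2\sum_{s=1}^BR_{s*}^2\le\frac{a_*^2}{n\delta^2}.$$
Given $(\epsilon,X)$, the variable $\mathbb E[\zeta_*^i\mid\mathcal H]$ is a function of this regression. By Gebelein's inequality, its conditional variance is at most $v\operatorname{Var}(\zeta_*^i\mid\epsilon,X)$. So the difference $\mathbb E[\zeta_*^i\mid\mathcal H]-\mathbb E[\zeta_*^i\mid\epsilon,X]$ has:

- $L^2$ norm at most $n^{-1/2}=o(\delta)$, for $i=1$;
- $L^1$ norm at most $\delta(n\delta)^{-1/2}=o(\delta^{3/2})$, for $i=2$.

Moreover, $\epsilon_*$ is conditionally independent of $(X,q)$ given the earlier marks. By (9), replacing $\epsilon_*$ by $\delta$ in $\mathbb E[\epsilon_*\psi(X,q)]$ costs $O(\delta^2)\|\psi(X,q)\|_2$.

**Evaluation of (8).** The term $i=1$ equals
$$\mathbb E\big[(\mathbb E[\zeta_*^1\mid\mathcal H]-\bar\zeta^1)(T_1(q)-1)\big]=O(\delta^2).$$
The term $i=3$ is $o(\delta^{3/2})$. By (11)–(13), the term $i=2$ is
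$$\varphi(0)\,\delta^{3/2}\big\{\mathbb E[(X_*-\bar X)\Lambda(\varphi(z)\bar X)]+o(1)\big\}.$$
The pair $(X_*,\bar X)$ is Gaussian, with covariance $B^{-1}\sum_{j=1}^B\cos(\pi j/B)=-1/B$ and $\operatorname{Var}\bar X\to4/\pi^2$. So $X_*$ contributes $o(1)$. The tent $\Lambda$ is nonnegative and supported on $[0,1]$, and $z$ is bounded. Thus $\mathbb E[\bar X\Lambda(\varphi(z)\bar X)]\ge c_\kappa$.

We conclude that $1-\mu\le p-c_\kappa\delta^{3/2}$. Since $p\le1-\alpha_B+1/B$, the proposition follows. □

### A.3 The Witness with I.I.D. Windows

**Proposition A.2.** *Let $B\ge B_0(\kappa)$ and $\ell=\lfloor B^{2/3}\rfloor$. Some stationary process has i.i.d. uniform windows of length $B-2\ell+2$ and satisfies $\mu\ge\alpha_B+c_\kappa B^{-2/3}$.*

*Proof.* **Construction.** Divide a stretch of $B+2\ell+1$ times into five consecutive segments: *pad, old, core, new, pad*. The core has length $B-2\ell+1$, and the others have length $\ell$. Let $P_0$ be the i.i.d. uniform law on the stretch.

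Put $w=1/\ell$ and $j_0=\lfloor p(B-2\ell+1)\rfloor$. Let $x_0$ be the $j_0$th smallest core score, clipped to $[w,1-w]$. Define
$$f=\mathbf 1\{N_{\rm old}(x_0)>\ell x_0\}-P_0\{N_{\rm old}(x_0)>\ell x_0\mid\text{core}\}.$$
Let $\tau$ be the first new time whose score lies in $[0,w)\cup[x_0,x_0+w)$, with $\tau=\infty$ if there is none. Put $g=-1$ if $S_\tau$ lies in the first interval, $g=1$ if it lies in the second, and $g=0$ if $\tau=\infty$. Translating $S_\tau$ to the other interval defines an involution $\iota$. It preserves $P_0$, $\tau$ and $f$, and reverses the sign of $g$.

Give the stretch the density $1+fg/2$. Integrating out either the old segment or the new segment leaves the uniform law. In particular, deleting the first $2\ell$ coordinates or the last $2\ell$ coordinates leaves the same law. Appending $2\ell$ coordinates at a time from the conditional density therefore defines a process invariant under shifts by $2\ell$. An independent uniform shift modulo $2\ell$ makes it stationary.

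Every window of length $B-2\ell+2$ lies in one aligned stretch and cannot meet both its old and new segments. It is therefore i.i.d. Summing over the last $2\ell$ times $t$ of the stretch,
$$\mu-\alpha_B=\frac1{4\ell}\sum_t\mathbb E_0[\mathbf 1\{S_t>q_t\}fg].\tag{14}$$

**The cases $\tau\ne t$.** On $\{\tau>t\}$, the involution fixes $S_t$ and $q_t$, so the contribution is zero.

On $\{\tau<t\}$, integrate out $S_t$ to replace the indicator by $1-q_t$, and then symmetrize by $\iota$. Changing one calibration score moves $q_t$ by at most the distance between the $(k-1)$st and $(k+1)$st order statistics. That distance has mean $2/(B+1)$. The contribution is therefore at most $1/B$ in absolute value.

**The case $\tau=t$.** If $t$ is a new time preceded by $i<\ell$ new times, the contribution is
$$(1-2w)^i\,w\int_0^1\mathbb E_0\big[f\,(\mathbf 1\{q_t<x_0+uw\}-\mathbf 1\{q_t<uw\})\,\big|\,\tau\ge t\big]\,du.\tag{15}$$
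The set $\mathcal C_t$ consists of the core, the old segment and $\ell-1$ other times. The conditioning only makes the $i$ earlier new scores independent and uniform outside a set of measure $2w$, given the core. The second indicator in (15) therefore has probability tending to zero.

Consider any sequence $B\to\infty$ along which $p$ and $u$ converge, with $i$ arbitrary. Put $\sigma^2=\lim p(1-p)$ and $x=x_0+uw$. We have $x_0-p=O_P(B^{-1/2})$ and $Bw\sim\sqrt\ell$. Consequently,
$$N_{\rm core}(x)=j_0+u\sqrt\ell+o_P(\sqrt\ell),\qquad N_{\rm old}(x)=N_{\rm old}(x_0)+O_P(1),$$
$$\ell(x_0-p)=o_P(\sqrt\ell),\qquad k=j_0+p(2\ell-1)+O(1).$$
Given the core, apply the central limit theorem to the old count and to the count on the other $\ell-1$ times. With independent standard normals $Z_1,Z_2$,
$$\Big(f,\ \frac{N_{\mathcal C_t}(x)-k}{\sqrt\ell}\Big)\Rightarrow\Big(\tfrac12\operatorname{sign}Z_1,\ u+\sigma(Z_1+Z_2)\Big).$$
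Almost surely, $q_t<x$ if and only if $N_{\mathcal C_t}(x)\ge k$. The integrand in (15) thus tends to
$$\tfrac12\,\mathbb E[\operatorname{sign}(Z_1)\,\Phi(Z_1+u/\sigma)]>0.$$

By compactness in $(p,u)$, the integrand is at least $c_\kappa$ for all large $B$, uniformly in $i$ and $u$. Also $(1-2w)^i\ge e^{-3}$. Hence (14) is at least $c_\kappa w-1/(2B)$, which proves the claim. □

### A.4 Completion of the Proof

For large $n$, the condition $B\ge n+3n^{2/3}$ implies $n\le B-2\lfloor B^{2/3}\rfloor+2$. Proposition A.2 therefore gives $\Gamma\ge c_\kappa B^{-2/3}$. This suffices when $\theta^{3/2}\le B^{-2/3}$.

Otherwise $B>n^{27/26}$, so $\theta\sqrt n>n^{1/26}$. For $n\ge n_0(\kappa)$, Proposition A.1 applies with $\delta=\min\{\delta_0,\theta/8\}$ and gives $\Gamma\ge c_\kappa\min\{1,\theta^{3/2}\}$. Together with Appendix A.1, this proves Theorem 2.6. □
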